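\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ow}{\bar w}
\newcommand{\ov}{\bar v}
\newcommand{\oz}{\bar z}
\newcommand{\op}{\bar p}
\newcommand{\olm}{\bar\lambda}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{Sharp Approximation Thresholds for the Modulus of Full Stability\\
in Composite and Minimax Optimization}
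\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For nondegenerate composite problems with convex piecewise linear outer functions,
Mordukhovich and Sarabi characterized full stability through two subspaces: the domain of the
second-order subdifferential and its value at the origin. We determine how far their criterion
can be made quantitative. The two subspaces give two linear systems that estimate the Euclidean
Lipschitz modulus of a fully stable minimizer within the factor $\sqrt{1+\kappa}$, where $\kappa$
is the condition number of the Lagrangian Hessian on the subspace of the strong second-order
condition. For problems with $\kappa$ at most a fixed $\kappa_0\ge1$, approximating the modulus
within any factor below $\sqrt{1+\kappa_0}$ is NP-hard. This holds for strongly convex quadratic
programs whose Hessian and constraint matrix are well conditioned uniformly in the dimension,
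and also for unconstrained minimax problems. If the parameter derivative of the inner mapping
vanishes, the exact threshold is $(1+\kappa_0)/(2\sqrt{\kappa_0})$ instead.

\medskip\noindent{\bf Keywords} full stability $\cdot$ piecewise linear functions $\cdot$
nondegeneracy $\cdot$ Lipschitz modulus $\cdot$ hardness of approximation

\noindent{\bf Mathematics Subject Classification} 49J52 $\cdot$ 90C31 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

The subject of this paper is the quantitative side of {\em full stability}. This property of a
local minimizer, introduced by Levy, Poliquin and Rockafellar \cite{lpr}, requires single-valued
Lipschitzian dependence on both a basic parameter and a tilt of the objective. Error estimates
based on it need a value for the Lipschitz constant. We call the best local constant, in
Euclidean norms, the {\em modulus of full stability}.

Our starting point is the work of Mordukhovich and Sarabi \cite{ms} on composite problems with a
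{\em convex piecewise linear} (CPWL) outer function. Although the second-order subdifferential of
such a function may have exponentially many pieces, their criterion involves only two subspaces.
The value at the origin gives the {\em nondegeneracy condition} (ND), and the domain gives the
{\em composite strong second-order sufficient condition} (SSOSC). Under ND, full stability is
equivalent to SSOSC, and so it is decided by linear programming and linear algebra. We ask how
accurately an efficient test of this kind can measure the modulus.

Our first result is an {\em upper bound}. Each of the two subspaces defines a linear system and
hence a sensitivity matrix. If $\ell$ is the larger of the norms of these two matrices, then under
ND and SSOSC
\[
\ell\le\text{modulus}\le\sqrt{1+\kappa}\;\ell ,
\]
where $\kappa$ is the condition number of the Lagrangian Hessian on the subspace in SSOSC. The
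factor depends neither on the dimensions nor on the outer function. It drops to
$(1+\kappa)/(2\sqrt\kappa)$ when the parameter derivative of the inner mapping vanishes at the
reference point.

Our main result is the matching {\em lower bound}. Unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm improves either factor, whatever fixed bound on $\kappa$ is imposed. For
instance, the threshold for problems with $\kappa=1$ is exactly $\sqrt2$. The difficulty does not
come from being close to degeneracy. The hard instances are quadratic programs for which the
eigenvalues of the Hessian and the singular values of the constraint matrix lie between two
positive constants. These constants depend only on the bound on $\kappa$ and on the factor to be
excluded. If $\kappa$ is unrestricted, we exclude the factor $2^{n^b}$ for every fixed $b$, where
$n$ is the number of variables.

Exact expressions for the modulus are known. One in terms of coderivatives is given in \cite{lpr},
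and C\'anovas, Fukushima and Parra \cite{cfp} obtain a point-based formula for canonically
perturbed convex quadratic programs. Explicit upper bounds for nonlinear programs appear in
\cite{shd}, and recent qualitative results for more general composite problems in \cite{br,go}.
The closest lower bound known to us is due to Li, Liu and You \cite{lly}. They prove that computing
Lipschitz constants of multiparametric quadratic programs is APX-hard, with the explicit factors
$\sqrt{17/16}$ and $22/21$. Our quadratic programs have positively homogeneous solution maps, so
our lower bounds apply to their global Lipschitz constants as well, with the tilt counted among
the parameters. Earlier, Tun\c cel \cite{t} proved inapproximability of a related condition
measure of linear programming, which is a maximum over the bases of a linearly {\em dependent}
system. What we add is the exact threshold, and its validity under uniform linear independence.

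Section~2 fixes the setting and states the results that we quote. Section~3 proves the upper bound.
Section~4 contains the main construction, which encodes independent sets of a graph in the spans of
subsets of a linearly independent system. Sections~5 and~6 derive the lower bounds for composite
and minimax problems, respectively.

Our notation follows \cite{rw}. All vector norms are Euclidean, and all matrix norms are the
induced ones. We write $A^*$ for the transpose, $K^\circ$ for the polar cone, $I$ for the identity
matrix, and $\preceq$ for the semidefinite order.

\section{Basic Definitions and Preliminaries}

Let $\theta\colon\R^m\to\R\cup\{\infty\}$ be a proper CPWL function. Thus
\begin{equation}\label{theta}
\theta(z)=\max_i\{\la a_i,z\ra-\alpha_i\}\quad\text{if }\la d_j,z\ra\le\beta_j\text{ for all }j,
\qquad\theta(z)=\infty\quad\text{otherwise},
\end{equation}
where $i$ and $j$ range over finite sets. For $\mathcal C^2$ mappings
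$\varphi_0\colon\R^n\times\R^d\to\R$ and $\Phi\colon\R^n\times\R^d\to\R^m$, consider the problem
\begin{equation}\label{P}
\text{minimize }\ \varphi_0(x,w)+\theta(\Phi(x,w))-\la v,x\ra\quad\text{over }x\in\R^n
\end{equation}
with the parameter $p=(w,v)\in\R^d\times\R^n$. Its KKT system is
\begin{equation}\label{kkt}
v=\nabla_xL(x,w,\lambda),\quad\lambda\in\partial\theta(\Phi(x,w)),\qquad
L:=\varphi_0+\la\lambda,\Phi\ra .
\end{equation}
Fix a solution $(\ox,\olm)$ of \eqref{kkt} for $\op=(\ow,\ov)$. Put $\oz:=\Phi(\ox,\ow)$ and
\[
A:=\nabla_x\Phi(\ox,\ow),\quad B:=\nabla_w\Phi(\ox,\ow),\quad
H:=\nabla^2_{xx}L(\ox,\ow,\olm),\quad C:=\nabla_w(\nabla_xL)(\ox,\ow,\olm).
\]
The point $\ox$ is {\em fully stable} if, for some $\gamma>0$ and all $p$ near $\op$, problem
\eqref{P} restricted to $\|x-\ox\|\le\gamma$ has a unique minimizer $x(p)$, where $x(\op)=\ox$ and
both $x(p)$ and the optimal value are Lipschitz continuous. Its {\em modulus} is
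\[
\lip x(\op):=\limsup_{p,p'\to\op,\ p\ne p'}\frac{\|x(p)-x(p')\|}{\|p-p'\|}.
\]

Let $S$ be the subspace parallel to the affine hull of $\partial\theta(\oz)$. Let $K$ be the normal
cone to $\partial\theta(\oz)$ at $\olm$, that is, the {\em critical cone}
\begin{equation}\label{K}
K=\{\zeta:\ \la a_i-\olm,\zeta\ra\le0,\ \la d_j,\zeta\ra\le0\ \text{ for all $i,j$ active at }\oz\}.
\end{equation}
Its lineality space is $S^\perp$. Near the origin, $\theta(\oz+\cdot)-\theta(\oz)$ is the support
function of $\partial\theta(\oz)$, and near $\olm$ this polyhedron coincides with $\olm+K^\circ$.
Hence $\partial\theta(z)\subset\partial\theta(\oz)$ for $z$ near $\oz$, and for $(z,\lambda)$ near
$(\oz,\olm)$ we have
\begin{equation}\label{red}
\lambda\in\partial\theta(z)\iff z-\oz\in K,\quad\lambda-\olm\in K^\circ,\quad
\la z-\oz,\lambda-\olm\ra=0 .
\end{equation}
The two subspaces mentioned in the introduction are
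\[
\partial^2\theta(\oz,\olm)(0)=S\qquad\text{and}\qquad\dom\partial^2\theta(\oz,\olm)=\spn K,
\]
where $\partial^2\theta$ is the second-order subdifferential; see \cite[Theorem~3.1]{ms} and
\cite[Theorem~5.2]{ms2}. Only the right-hand sides are needed below. By \cite[Theorem~3.2 and
Definition~4.1]{ms}, the conditions of that paper read
\begin{align*}
\text{ND:}\quad&S\cap\ker A^*=\{0\};\\
\text{SSOSC:}\quad&\la Hu,u\ra>0\ \text{ for all nonzero }u\in\cS:=\{u:\ Au\in\spn K\}.
\end{align*}

\begin{theorem}[{\bf characterization of full stability} {\cite[Theorem~4.1]{ms}}]\label{MS}
Under ND, the point $\ox$ is fully stable if and only if SSOSC holds.
\end{theorem}

Under SSOSC, denote by $\kappa$ the ratio of the maximum to the minimum of $\la Hu,u\ra$ over the
unit vectors of $\cS$, with $\kappa:=1$ if $\cS=\{0\}$. Our two thresholds are the continuous
increasing functions
\[
\varrho_1(\kappa):=\sqrt{1+\kappa},\qquad\varrho_0(\kappa):=\frac{1+\kappa}{2\sqrt\kappa},
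\qquad\kappa\ge1 .
\]

In complexity statements, an {\em instance} consists of the coefficients in \eqref{theta} together
with $\oz,\olm,A,B,H,C$. All of them are rational and written in binary, and ND and SSOSC hold. An
algorithm {\em approximates the modulus within} $\varrho$ if it returns a rational number between
$\lip x(\op)$ and $\varrho\lip x(\op)$. We call a task NP-hard if a polynomial-time algorithm for it
would give $\mathrm P=\mathrm{NP}$.

A {\em partitioned graph} is a finite simple graph $G$ with a partition of its vertices into $N$
nonempty cliques, called {\em classes}. Its independence number satisfies $\alpha(G)\le N$.

\begin{theorem}[\bf hardness of independent sets]\label{pcp}
{\bf(i)} Deciding whether a partitioned graph satisfies $\alpha(G)=N$ is NP-hard.

{\bf(ii)} For every $\gamma\in(0,1)$ there is an integer $\Delta\ge1$ such that it is NP-hard to
distinguish $\alpha(G)=N$ from $\alpha(G)\le\gamma N$ for partitioned graphs whose degrees are at
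most $\Delta$ and for which $N$ is a perfect square.
\end{theorem}

Assertion (i) is Karp's reduction from satisfiability \cite{karp}. Assertion (ii) is a standard
consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}, in the
bounded-occurrence form of \cite[Section~2]{feige}. These results show that it is NP-hard to
distinguish satisfiable systems of $N$ two-variable constraints from systems in which at most
$\gamma N$ constraints can be satisfied. The alphabet size and the number of occurrences of each
variable are bounded in terms of $\gamma$. As in \cite{fglss}, take one vertex for each constraint
and each assignment of its two variables that satisfies it, and join inconsistent vertices. The
degrees are bounded, and $\alpha(G)$ is the largest number of simultaneously satisfiable
constraints. Taking $N$ disjoint copies makes the number of classes a square.

\section{Two-Subspace Estimates of the Modulus}

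Throughout this section we assume ND and SSOSC. For a subspace $Y$ with
$S^\perp\subset Y\subset\spn K$, consider the square linear system in $(u,\mu)$
\begin{equation}\label{lin}
Hu+Cw+A^*\mu=v,\qquad Au+Bw\in Y,\qquad\mu\in Y^\perp .
\end{equation}
If $(w,v)=0$, then $u\in\cS$ and $\la Hu,u\ra=-\la\mu,Au\ra=0$. So $u=0$ by SSOSC, and then $\mu=0$
by ND. Hence \eqref{lin} has a unique solution for every $(w,v)$, and we write $u=X_Y(w,v)$. The
extreme choices of $Y$ give
\[
X_-:=X_{S^\perp},\qquad X_+:=X_{\spn K},\qquad\ell:=\max\{\|X_-\|,\|X_+\|\}.
\]

The following lemma is of a familiar type; compare \cite{rob,dr,cfp}. We include a proof for the
present setting.

\begin{lemma}[\bf modulus via critical faces]\label{faces}
Under ND and SSOSC we have
\[
\lip x(\op)=\max\{\|X_{\spn F}\|:\ F\text{ is a nonempty face of }K\}.
\]
\end{lemma}

\begin{proof}
The mapping $x(\cdot)$ exists by Theorem~\ref{MS}. By ND, the operators $\nabla_x\Phi(x,w)^*$ are
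uniformly injective on $S$ for $(x,w)$ near $(\ox,\ow)$. The normal cones to $\dom\theta$ near $\oz$
lie in $S$. So the chain rule \cite[Theorem~10.6]{rw} supplies a multiplier $\lambda(p)\in\olm+S$
for $x(p)$. Since
\[
\nabla_x\Phi(x(p),w)^*(\lambda(p)-\olm)=v-\nabla_xL(x(p),w,\olm),
\]
we have $\lambda(p)\to\olm$ as $p\to\op$.

We claim that for $p$ near $\op$, all KKT pairs near $(\ox,\olm)$ have the same $x$-component.
Otherwise there are $p_k\to\op$ and KKT pairs $(x_k,\lambda_k)$, $(x_k',\lambda_k')$ for $p_k$ that
converge to $(\ox,\olm)$, with $t_k:=\|x_k-x_k'\|>0$. Subtracting their stationarity equations and
using uniform injectivity gives $\|\lambda_k-\lambda_k'\|=O(t_k)$. Along a subsequence,
$(x_k-x_k',\lambda_k-\lambda_k')/t_k\to(u,\mu)$ with $\|u\|=1$ and $Hu+A^*\mu=0$. We have
$Au\in\spn K$ by \eqref{red}, and $\la\mu,Au\ra\ge0$ by the monotonicity of $\partial\theta$. Thus
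$u\in\cS$ and $\la Hu,u\ra\le0$, which contradicts SSOSC.

Let $F$ be a face of $K$. Since \eqref{lin} is nonsingular, the implicit function theorem shows that
\[
v=\nabla_xL(x,w,\lambda),\qquad\Phi(x,w)-\oz\in\spn F,\qquad\lambda-\olm\in F^\perp
\]
has a locally unique $\mathcal C^1$ solution $(x_F(p),\lambda_F(p))$, and
$\nabla x_F(\op)=X_{\spn F}$. Given $p$ near $\op$, choose $F$ with $\Phi(x(p),w)-\oz\in\ri F$. Then
\eqref{red} gives $\lambda(p)-\olm\in F^\perp$, and so $x(p)=x_F(p)$. Two Lipschitz mappings have the
same derivative almost everywhere on the set where they agree. Hence $\nabla x(p)$ is one of the
matrices $\nabla x_F(p)$ for almost every $p$ near $\op$. This proves ``$\le$''.

For the converse, fix $F$ and choose $\zeta\in\ri F$ and $\mu\in\ri(K^\circ\cap F^\perp)$. Since $K$
is polyhedral, $K^\circ\cap F^\perp$ spans $F^\perp$. By ND, the orthogonal projection of
$\Phi(\cdot,\ow)-\oz$ onto $S$ is a submersion at $\ox$. So there are $x_t\to\ox$ as $t\downarrow0$
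with
\[
\Phi(x_t,\ow)-\oz\in t\zeta+S^\perp\subset\ri F .
\]
Put $\lambda_t:=\olm+t\mu$ and $p_t:=(\ow,\nabla_xL(x_t,\ow,\lambda_t))$. Then $p_t\to\op$, and
$(x_t,\lambda_t)=(x_F(p_t),\lambda_F(p_t))$ for small $t>0$. For all $p$ close to such $p_t$,
continuity yields $\Phi(x_F(p),w)-\oz\in F$ and $\lambda_F(p)-\olm\in K^\circ\cap F^\perp$. By
\eqref{red}, $(x_F(p),\lambda_F(p))$ is a KKT pair, and the claim gives $x=x_F$ near $p_t$. Letting
$t\downarrow0$, we get $\lip x(\op)\ge\|X_{\spn F}\|$.
\end{proof}

We now show that the smallest and the largest face control all the others.

\begin{theorem}[\bf two-subspace estimate]\label{upper}
Under ND and SSOSC we have
\[
\ell\le\lip x(\op)\le\varrho_1(\kappa)\,\ell .
\]
If in addition $B=0$, then $\lip x(\op)\le\varrho_0(\kappa)\,\ell$.
\end{theorem}

\begin{proof}
The first inequality follows from Lemma~\ref{faces}, since $S^\perp$ and $K$ are faces of $K$. Fix a
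unit vector $(w,v)$ and a subspace $Y$ as in \eqref{lin}. Let $(u,\mu)$, $(u_-,\mu_-)$, $(u_+,\mu_+)$
solve \eqref{lin} for $Y$, $S^\perp$, $\spn K$, respectively. Then $A(u-u_-)\in Y$ and
$\mu-\mu_+\in Y^\perp$, so
\begin{equation}\label{thales}
\la H(u-u_+),u-u_-\ra=-\la\mu-\mu_+,A(u-u_-)\ra=0 .
\end{equation}
Put $y:=(u_++u_-)/2$ and $h:=(u_+-u_-)/2$. Both $u-y$ and $h$ lie in $\cS$, and \eqref{thales} says
that $\la H(u-y),u-y\ra=\la Hh,h\ra$. Hence $\|u-y\|\le\sqrt\kappa\,\|h\|$, and
\[
\|u\|^2\le\big(\|y\|+\sqrt\kappa\,\|h\|\big)^2\le(1+\kappa)\big(\|y\|^2+\|h\|^2\big)
=(1+\kappa)\frac{\|u_+\|^2+\|u_-\|^2}{2}\le(1+\kappa)\ell^2 .
\]
Lemma~\ref{faces} now gives the second inequality.

Suppose that $B=0$. Then $u$ and $u':=u_+-u$ lie in $\cS$, and $Au\in Y$ gives $\la Hu',u\ra=0$. We
may assume that $u$ and $u'$ are nonzero. Let $e,e'$ be the corresponding unit vectors. The form
$\la H\cdot,\cdot\ra$ takes equal values at $e+e'$ and $e-e'$, so
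$\|e\pm e'\|^2\le\kappa\|e\mp e'\|^2$. This yields Wielandt's bound
$|\la e,e'\ra|\le(\kappa-1)/(\kappa+1)$; cf.\ \cite[Section~7.4]{hj}. Therefore
\[
\ell^2\ge\|u+u'\|^2\ge\|u\|^2\big(1-\la e,e'\ra^2\big)\ge\|u\|^2/\varrho_0(\kappa)^2 .\qedhere
\]
\end{proof}

\begin{corollary}[\bf polynomial-time approximation]\label{alg}
For every $\varepsilon>0$, the modulus of an instance can be approximated in polynomial time within
$(1+\varepsilon)\varrho_1(\kappa)$, and within $(1+\varepsilon)\varrho_0(\kappa)$ if $B=0$.
\end{corollary}

\begin{proof}
Turning all the inequalities in \eqref{K} into equations gives $S^\perp$. Keeping only those that
hold as equations on all of $K$ gives $\spn K$, and they are found by linear programming. So
$X_\pm$ and a rational basis matrix $Z$ of $\cS$ are computable in polynomial time. The number
$\ell^2$ is the largest eigenvalue of the matrices $X_\pm^*X_\pm$. If $\cS\ne\{0\}$, then $\kappa$ is
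the ratio of the extreme eigenvalues of the pencil $(Z^*HZ,Z^*Z)$. The logarithms of the nonzero
eigenvalues involved are polynomially bounded in the input size. Thus bisection with exact
definiteness tests finds them to any fixed relative accuracy in polynomial time. Return a rational
number between $\varrho_\iota(\kappa)\ell$ and $(1+\varepsilon)\varrho_\iota(\kappa)\ell$, with
$\iota=0$ if $B=0$ and $\iota=1$ otherwise, and apply Theorem~\ref{upper}. Note that
$\varrho_0\le\varrho_1$.
\end{proof}

\section{Linearly Independent Systems Generated by Graphs}

A {\em configuration} is a triple $(\cN,c,r)$, where $\cN\subset\R^n$ is a nonempty linearly
independent set and $c,r\in\R^n$ are orthonormal. Let $W$ be the matrix whose rows are the elements
of $\cN$. For $J\subset\cN$, let $P_J$ be the orthogonal projector onto $\spn J$, and put
\[
Q_J:=I-P_J,\qquad s_J:=2\la c,P_Jr\ra=\la c,(2P_J-I)r\ra\in[-1,1].
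\]
Since $\|P_J(c+r)\|^2-\|P_J(c-r)\|^2=2s_J$, we have
\begin{equation}\label{sid}
2(1-s_J)=\|Q_J(c+r)\|^2+\|P_J(c-r)\|^2 .
\end{equation}
Call the configuration {\em $\eta$-positive} if $s_J\ge1-\eta$ for some $J$, and {\em $\eta$-null} if
$|s_J|\le\eta$ for all $J$. The goal of this section is to show that these cases are hard to tell
apart, even when $W$ is well conditioned. Encoding a Boolean condition by the span of selected
vectors, and certifying it by primal and dual witnesses, are ideas from the theory of span programs
\cite{kw,rei}.

Let $G$ be a partitioned graph with $N$ classes and degrees at most $\Delta$, where $\Delta\ge1$.
Each class has at most $\Delta+1$ vertices. Write $\nu(i)$ for the class of the vertex $i$, and
$i\sim j$ for adjacency. Fix $\delta\in(0,1)$, a coordinate space $E$, and vectors $e_\nu,r_\nu\in E$
for $\nu=1,\dots,N$, to be specified later. Extend $E$ orthogonally to a space $\R^n$ by new
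coordinate vectors: $t_{ij}$ and $f_{ij}$ for each {\em ordered} pair with $i\sim j$, and $g_i$ for
each vertex $i$. Define
\begin{equation}\label{gadget}
h_{ij}:=t_{ij}+\delta r_{\nu(i)}+\delta^2f_{ij},\qquad
O_i:=\{h_{ij},\,t_{ji}:\ j\sim i\},\qquad
q_i:=\sum_{o\in O_i}o+\delta^3e_{\nu(i)}+\delta^4g_i .
\end{equation}
Let $\cN$ consist of all the vectors $t_{ij}$, $h_{ij}$ and $q_i$. The sets $O_i$ are disjoint, and
their union $O$ consists of all the $t_{ij}$ and $h_{ij}$.

Given $J\subset\cN$, call a vertex $i$ {\em complete} if $O_i\cup\{q_i\}\subset J$. A class is
{\em covered} if it contains a complete vertex. It is {\em clashing} if it contains a vertex $i$ with
$h_{ij},t_{ij}\in J$ for some $j\sim i$. By \eqref{gadget},
\begin{equation}\label{primal}
i\text{ is complete}\ \Longrightarrow\ e_{\nu(i)}+\delta g_i\in\spn J,\qquad
h_{ij},t_{ij}\in J\ \Longrightarrow\ r_{\nu(i)}+\delta f_{ij}\in\spn J .
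\end{equation}

\begin{lemma}[\bf properties of the graph system]\label{system}
The following assertions hold.

{\bf(i)} The set $\cN$ is linearly independent, and $WW^*\succeq\sigma^2I$ with
$\sigma:=\delta^4/(3\Delta)$.

{\bf(ii)} For every $J$, at most $\alpha(G)$ classes are covered and not clashing.

{\bf(iii)} For every $J$, if $y\in E$ is orthogonal to all $r_\nu$, and to $e_\nu$ for every covered
class $\nu$, then
\[
\|P_Jy\|^2\le4\delta^2(\Delta+1)\sum_\nu\la y,e_\nu\ra^2 .
\]

{\bf(iv)} Let $U$ be an independent set of $G$, and let $J:=\bigcup_{i\in U}(O_i\cup\{q_i\})$. If
$y\in E$ is orthogonal to all $e_\nu$, then
\[
\|P_Jy\|^2\le\delta^2\Delta\sum_\nu\la y,r_\nu\ra^2 .
\]
\end{lemma}

\begin{proof}
Put $h_{ij}^\#:=\delta^{-2}f_{ij}$ and $t_{ij}^\#:=t_{ij}-\delta^{-2}f_{ij}$. For $o,o'\in O$, the
product $\la o^\#,o'\ra$ is $1$ if $o=o'$ and $0$ otherwise. Likewise, $\la o^\#,q_i\ra$ is $1$ if
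$o\in O_i$ and $0$ otherwise.

To prove (i), let $z=\sum_{a\in\cN}\xi_aa$. Then
\[
\xi_{q_i}=\delta^{-4}\la z,g_i\ra,\qquad
\xi_o=\la z,o^\#\ra-\delta^{-4}\la z,g_i\ra\quad\text{for }o\in O_i .
\]
Each of these expressions involves at most three coordinates of $z$, with coefficients of size at
most $\delta^{-4}$. Each coordinate occurs in at most $2\Delta+1$ of them. Hence
$\|\xi\|^2\le3(2\Delta+1)\delta^{-8}\|z\|^2\le\sigma^{-2}\|z\|^2$.

To prove (ii), choose a complete vertex in each class that is covered and not clashing. If two chosen
vertices $i,j$ were adjacent, then $J$ would contain $h_{ij}\in O_i$ and $t_{ij}\in O_j$, and
$\nu(i)$ would be clashing. So the chosen vertices are independent.

To prove (iii), let $D$ be the set of vertices $i$ that are not complete but have $q_i\in J$. For each
$i\in D$ choose $o_i\in O_i\setminus J$, and put
\[
y':=y-\delta^3\sum_{i\in D}\la y,e_{\nu(i)}\ra\,o_i^\# .
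\]
Since $y$ is orthogonal to $O$ and $o_i\notin J$, the vector $y'$ is orthogonal to $O\cap J$. We have
$\la y,q_i\ra=\delta^3\la y,e_{\nu(i)}\ra$. This number is canceled by the correction term if
$i\in D$, and it is zero if $i$ is complete. Thus $y'\perp J$, and $\|P_Jy\|\le\|y-y'\|$. The vectors
$o^\#$ split into mutually orthogonal pairs $\{h_{ij}^\#,t_{ij}^\#\}$, and
$\|o^\#\|^2\le2\delta^{-4}$. Therefore
$\|y-y'\|^2\le4\delta^2\sum_{i\in D}\la y,e_{\nu(i)}\ra^2$, and the bound on the class sizes gives
(iii).

To prove (iv), put $y':=y-\delta\sum_{i\in U}\sum_{j\sim i}\la y,r_{\nu(i)}\ra t_{ij}$. Let $i\in U$
and $j\sim i$. Then $\la y',h_{ij}\ra=0$ by construction, and $\la y',t_{ji}\ra=0$ because
$j\notin U$. It follows that $\la y',q_i\ra=\delta^3\la y,e_{\nu(i)}\ra=0$. Thus $y'\perp J$, and
again $\|P_Jy\|\le\|y-y'\|$. This gives (iv), since $U$ meets each class at most once.
\end{proof}

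Two choices of the vectors $e_\nu$ and $r_\nu$ now give the two reductions that we need.

\begin{proposition}[\bf positive and null configurations]\label{config}
{\bf(i)} For every rational $\eta\in(0,1)$ there are rational numbers $\sigma,R_0>0$ such that it is
NP-hard to distinguish $\eta$-positive from $\eta$-null rational configurations with
$\sigma^2I\preceq WW^*\preceq R_0I$.

{\bf(ii)} Given a partitioned graph $G$ and a rational $\eta\in(0,1)$ in binary, one can construct in
polynomial time a rational configuration that is $\eta$-positive if $\alpha(G)=N$ and $\eta$-null
otherwise. Its dimension $n$ depends only on $G$.
\end{proposition}

\begin{proof}
For (i), take $\Delta$ and $G$ from Theorem~\ref{pcp}(ii) with $\gamma:=\eta^2/16$, and put
$\delta:=\eta/(12(\Delta+1))$. Let $E:=\R^{2N}$ have the coordinate vectors $c_\nu,r_\nu$, and set
\[
e_\nu:=c_\nu+r_\nu,\qquad c:=N^{-1/2}\sum_\nu c_\nu,\qquad r:=N^{-1/2}\sum_\nu r_\nu .
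\]
These vectors are rational because $N$ is a square. The entries of $W$, and the number of nonzero
entries in each row and each column, are bounded in terms of $\Delta$. So $\|W\|$ is bounded in terms
of $\Delta$ as well. The lower bound on $WW^*$ is Lemma~\ref{system}(i).

Suppose that $G$ has an independent set $U$ of size $N$, and take $J$ as in Lemma~\ref{system}(iv).
By \eqref{primal}, the vector $c+r+\delta N^{-1/2}\sum_{i\in U}g_i$ lies in $\spn J$, so
$\|Q_J(c+r)\|\le\delta$. Lemma~\ref{system}(iv) with $y=c-r$ gives
$\|P_J(c-r)\|^2\le\delta^2\Delta$. By \eqref{sid}, $s_J\ge1-\delta^2(1+\Delta)/2\ge1-\eta$.

Suppose that $\alpha(G)\le\gamma N$, and let $J$ be arbitrary. Split the sum defining $c$ as
$c=c^0+c^1+c^2$. Here $c^0$ comes from the uncovered classes, $c^1$ from the covered clashing
classes, and $c^2$ from the rest. Lemma~\ref{system}(iii) gives
$\|P_Jc^0\|\le2\delta\sqrt{\Delta+1}$, and Lemma~\ref{system}(ii) gives $\|c^2\|\le\sqrt\gamma$. For
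each covered clashing class $\nu$, \eqref{primal} provides vertices $i,i'$ of that class and
$j\sim i'$ such that
\[
c_\nu+\delta(g_i-f_{i'j})\in\spn J .
\]
The error terms for different classes are orthogonal, so $\|Q_Jc^1\|\le\sqrt2\,\delta$. As
$\la c^1,r\ra=0$, we obtain
\[
|s_J|=2|\la P_Jc,r\ra|\le2\big(\|P_Jc^0\|+\|Q_Jc^1\|+\|c^2\|\big)
\le6\delta\sqrt{\Delta+1}+2\sqrt\gamma\le\eta .
\]
This proves (i).

For (ii), let $\Delta$ be the number of vertices, and put $\delta:=\eta/(6N(\Delta+1))$. Let
$E:=\R^{N+2}$ have the coordinate vectors $c,r,b_1,\dots,b_N$, and set
\[
r_\nu:=r,\qquad e_\nu:=\frac{c+r}N+\frac1\delta\Big(b_\nu-\frac{b_1+\dots+b_N}N\Big).
\]
Then $\sum_\nu e_\nu=c+r$, and every $e_\nu$ is orthogonal to $c-r$. If $\alpha(G)=N$, the same choice
of $J$ as above gives $\|Q_J(c+r)\|^2\le\delta^2N$ and $\|P_J(c-r)\|^2\le\delta^2\Delta N$. Hence
$s_J\ge1-\eta$.

Suppose that $\alpha(G)<N$, and let $J$ be arbitrary. If some class is clashing, then
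$\|Q_Jr\|\le\delta$ by \eqref{primal}, and $|s_J|=2|\la c,Q_Jr\ra|\le2\delta\le\eta$. Otherwise some
class $\nu_0$ is uncovered, by Lemma~\ref{system}(ii). The vector $y:=c+\delta b_{\nu_0}$ is
orthogonal to $r$ and to every $e_\nu$ with $\nu\ne\nu_0$, while $\la y,e_{\nu_0}\ra=1$. By
Lemma~\ref{system}(iii),
\[
|s_J|\le2\|P_Jc\|\le2\big(\|P_Jy\|+\delta\big)\le6\delta\sqrt{\Delta+1}\le\eta .\qedhere
\]
\end{proof}

\section{Lower Bounds in Composite Optimization}

We now turn configurations into optimization problems. Fix a configuration $(\cN,c,r)$, an index
$\iota\in\{0,1\}$, and a number $\tau\ge1$. Put
\[
\kappa:=\tau^2,\qquad T:=I+(\tau^{-1}-1)cc^*,\qquad y_0:=c-\kappa r,\qquad y_1:=\iota\,(c+\kappa r).
\]
Thus $T^{-1}$ multiplies $c$ by $\tau$ and fixes its orthogonal complement. For $\Lambda>0$ and a
scalar parameter $w$, consider the quadratic program
\begin{equation}\label{QP}
\text{minimize }\ \tfrac12\|Tx-\Lambda wy_0\|^2-\la v,x\ra\quad\text{subject to}\quad
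W(Tx-\Lambda wy_1)\le0 .
\end{equation}
It has the form \eqref{P}, where $\theta$ is the indicator function of $\R^m_-$ and $m=|\cN|$. We take
$\ox=0$, $\op=0$ and $\olm=0$. Then $K=\R^m_-$, $\cS=\R^n$, $H=T^2$, and $A=WT$ has full row rank. So
ND and SSOSC hold, and $\kappa=\tau^2$ is the condition number defined in Section~2. If $\iota=0$,
then $B=0$.

The faces of $K$ correspond to the subsets $J\subset\cN$ of constraints that are imposed as equations.
For such a face, \eqref{lin} says that $Tu$ is the orthogonal projection of $\Lambda wy_0+T^{-1}v$
onto $\Lambda wy_1+J^\perp$. Hence the corresponding sensitivity matrix is given by
\begin{equation}\label{XJ}
X_J(w,v)=\Lambda w\,u_J+T^{-1}Q_JT^{-1}v,\qquad u_J:=T^{-1}(Q_Jy_0+P_Jy_1).
\end{equation}
Put $\hat u:=\max_J\|u_J\|$. Since $\|T^{-1}Q_JT^{-1}\|\le\kappa$, Lemma~\ref{faces} yields
\begin{equation}\label{sand}
\Lambda\hat u\le\lip x(0)\le\Lambda\hat u+\kappa .
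\end{equation}

\begin{lemma}[\bf gap between the moduli]\label{gap}
Let $\omega:=\tau\sqrt{1+\kappa}$ and $\eta\in[0,1]$.

{\bf(i)} If $|s_J|\le\eta$, then $\|u_J\|\le\omega(1+\kappa\eta/2)$.

{\bf(ii)} If $s_J\ge1-\eta$, then $\|u_J\|\ge\omega\varrho_\iota(\kappa)(1-\sqrt{2\eta})$.

{\bf(iii)} Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon^2/(8\kappa)$. Suppose that numbers $M$ and
$\Lambda'>0$ satisfy
\begin{equation}\label{sand2}
\Lambda'\hat u\le M\le\Lambda'(\hat u+\eta),
\end{equation}
and put $M_0:=\Lambda'\omega(1+2\kappa\eta)$. Then $M\le M_0$ if the configuration is $\eta$-null, and
$M>(1-\varepsilon)\varrho_\iota(\kappa)M_0$ if it is $\eta$-positive.
\end{lemma}

\begin{proof}
We omit the subscript $J$. Let first $\iota=1$. Then $Tu=c+\kappa(2P-I)r$, where $(2P-I)r$ is a unit
vector whose component along $c$ is $s$. Therefore
\[
\|u\|^2=\kappa(1+\kappa s)^2+\kappa^2(1-s^2)=\kappa\big(1+\kappa+2\kappa s+\kappa(\kappa-1)s^2\big).
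\]
If $|s|\le\eta$, the second expression is at most $\omega^2(1+\kappa\eta)$, which gives (i). If
$s\ge1-\eta$, the first one yields $\|u\|\ge\tau(1+\kappa)s\ge\omega\varrho_1(\kappa)(1-\eta)$, which
gives (ii).

Let now $\iota=0$, so that $Tu=Qy_0$. We have $\la c,Qy_0\ra=\|Qc\|^2+\kappa s/2$. If $|s|\le\eta$,
then
\[
\|u\|^2=\|Qy_0\|^2+(\kappa-1)\la c,Qy_0\ra^2\le1+\kappa^2+(\kappa-1)(1+\kappa\eta/2)^2
\le\omega^2(1+\kappa\eta/2)^2 ,
\]
which is (i). For (ii), write
\[
Qy_0=\frac{1+\kappa}2(c-r)-\frac{1+\kappa}2P(c-r)-\frac{\kappa-1}2Q(c+r).
\]
The last two terms are orthogonal, so by \eqref{sid} their sum has norm at most
$(1+\kappa)\sqrt{2\eta}/2$. Since $\|T^{-1}(c-r)\|=\sqrt{1+\kappa}\ge\|T^{-1}\|$, we get
\[
\|u\|\ge\tfrac12(1+\kappa)^{3/2}\big(1-\sqrt{2\eta}\big)=\omega\varrho_0(\kappa)\big(1-\sqrt{2\eta}\big).
\]

In (iii), the null case follows from (i) because $\omega,\kappa\ge1$. The positive case follows from
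(ii) because $(1-\varepsilon)(1+2\kappa\eta)=(1-\varepsilon)(1+\varepsilon^2/4)<1-\varepsilon/2\le
1-\sqrt{2\eta}$.
\end{proof}

\begin{example}[\bf sharpness of the two-subspace estimate]
Take $n=2$ and $\cN=\{c+r,c-r\}$. The matrices $X_+$ and $X_-$ correspond to $J=\emptyset$ and
$J=\cN$, and $s_J=0$ for both. For $J=\{c+r\}$ we have $s_J=1$. By \eqref{XJ} and Lemma~\ref{gap} with
$\eta=0$, we get $\ell\le\Lambda\omega+\kappa$ and $\lip x(0)\ge\Lambda\omega\varrho_\iota(\kappa)$.
Letting $\Lambda\to\infty$ shows that neither constant in Theorem~\ref{upper} can be lowered, for any
$\kappa\ge1$.
\end{example}

In this example the modulus is found by inspecting two more faces. Our main theorem shows that in
general no efficient procedure improves on the two extreme faces.

\begin{theorem}[\bf exact thresholds under uniform nondegeneracy]\label{main}
Let $\iota\in\{0,1\}$, $\kappa_0\ge1$ and $1\le\varrho<\varrho_\iota(\kappa_0)$. There is a constant
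$R$ such that approximating the modulus within $\varrho$ is NP-hard for the quadratic programs
\[
\text{minimize }\ \tfrac12\la Hx,x\ra+\la Cw-v,x\ra\quad\text{subject to}\quad Ax+Bw\le0
\]
at $\ox=0$, $\op=0$, where $w$ is scalar, $\kappa\le\kappa_0$, $B=0$ if $\iota=0$, and
\begin{equation}\label{cond}
R^{-1}I\preceq H\preceq RI,\qquad R^{-1}I\preceq AA^*\preceq RI,\qquad\|B\|\le R,\qquad\|C\|\le R .
\end{equation}
\end{theorem}

\begin{proof}
Choose rational numbers $\tau\in[1,\sqrt{\kappa_0}]$ and $\varepsilon\in(0,1)$ with
$\varrho\le(1-\varepsilon)\varrho_\iota(\tau^2)$. Put $\kappa:=\tau^2$,
$\eta:=\varepsilon^2/(8\kappa)$ and $\Lambda:=\kappa/\eta$. Given a configuration from
Proposition~\ref{config}(i), form the program \eqref{QP}. Up to a term independent of $x$, it has the
stated form with the rational data
\[
H=T^2,\qquad A=WT,\qquad B=-\Lambda Wy_1,\qquad C=-\Lambda Ty_0 .
\]
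These satisfy \eqref{cond} with a constant $R$ determined by $\tau,\Lambda,\sigma,R_0$, none of which
depends on the configuration.

By \eqref{sand}, the number $M=\lip x(0)$ satisfies \eqref{sand2} with $\Lambda'=\Lambda$. Put
$M_1:=(1-\varepsilon)\varrho_\iota(\kappa)M_0$. By Lemma~\ref{gap}(iii), an approximation within
$\varrho$ is at most $M_1$ if the configuration is $\eta$-null, and exceeds $M_1$ if it is
$\eta$-positive. Since $M_1^2$ is rational, the comparison can be made exactly, and it distinguishes
the two cases.
\end{proof}

Together with Corollary~\ref{alg}, this shows the following, unless $\mathrm P=\mathrm{NP}$. The
infimum of the factors achievable in polynomial time on instances with $\kappa\le\kappa_0$ is
$\varrho_1(\kappa_0)$. On those that also have $B=0$, it is $\varrho_0(\kappa_0)$.

The first threshold persists under {\em canonical perturbations}, where $\varphi_0$ does not depend on
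$w$ and $\Phi(x,w)=\Phi(x,0)+w$. Here it matters that $\kappa$ is measured on $\cS$ and not on the
whole space.

\begin{theorem}[\bf exact threshold under canonical perturbations]\label{canon}
Let $\kappa_0\ge1$ and $1\le\varrho<\sqrt{1+\kappa_0}$. There is a constant $R$ such that approximating
the modulus within $\varrho$ is NP-hard for canonically perturbed quadratic programs, with linear
inequalities and one linear equation, that satisfy $\kappa\le\kappa_0$ and \eqref{cond}.
\end{theorem}

\begin{proof}
Take $\iota=1$, and take $\tau,\varepsilon,\eta$ and the configuration as in the previous proof. Put
$\Lambda:=(1+\kappa+\tau/\sigma)/\eta$. Introduce a scalar variable $x_0$ and the function
\begin{equation}\label{psi}
\psi(x,x_0):=\tfrac12\|Tx-\Lambda x_0y_0\|^2+\tfrac12x_0^2 .
\end{equation}
With the parameters $(w,w_0)\in\R^{m+1}$ and $(v,v_0)\in\R^{n+1}$, consider at the origin the program
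\[
\text{minimize }\ \psi(x,x_0)-\la v,x\ra-v_0x_0\quad\text{subject to}\quad
W(Tx-\Lambda x_0y_1)+w\le0,\quad x_0+w_0=0 .
\]
The linear mappings $(x,x_0)\mapsto(Tx-\Lambda x_0y_k,x_0)$, $k=0,1$, and their inverses are bounded
independently of the configuration. This gives \eqref{cond}, and hence ND and SSOSC. We have
$K=\R^m_-\times\{0\}$ and $\cS=\R^n\times\{0\}$, so the condition number is again $\kappa=\tau^2$.

Let $W_J$ consist of the rows in $J$, and let $W_J^\dagger$ be its pseudoinverse, so that
$\|W_J^\dagger\|\le1/\sigma$. For the face given by $J$, the primal solution of \eqref{lin} is
\begin{equation}\label{Xcan}
\big(-\Lambda w_0u_J+T^{-1}Q_JT^{-1}v-T^{-1}W_J^\dagger w_J,\ -w_0\big).
\end{equation}
The terms other than $-\Lambda w_0u_J$ form an operator of norm at most
$\kappa+\tau/\sigma+1=\Lambda\eta$. By Lemma~\ref{faces}, the modulus satisfies \eqref{sand2} with
$\Lambda'=\Lambda$. We conclude as in Theorem~\ref{main}.
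\end{proof}

Finally, we let $\kappa$ grow with the dimension. The uniform bounds \eqref{cond} are not claimed in
this regime.

\begin{theorem}[\bf growing condition numbers]\label{grow}
Let $\iota\in\{0,1\}$ and $\varepsilon\in(0,1)$. Let $\tau(n)\ge1$ be rational numbers computable in
time polynomial in $n$. Approximating the modulus within $(1-\varepsilon)\varrho_\iota(\kappa)$ is
NP-hard for the programs \eqref{QP} with $n$ variables and $\kappa=\tau(n)^2$. In particular, if
$\kappa$ is unrestricted, then approximation within $2^{n^b}$ is NP-hard for every fixed integer
$b\ge1$.
\end{theorem}

\begin{proof}
Decreasing $\varepsilon$, we may assume that it is rational. Given a partitioned graph $G$, first
compute the dimension $n$ in Proposition~\ref{config}(ii). Then put $\tau:=\tau(n)$,
$\eta:=\varepsilon^2/(8\kappa)$ and $\Lambda:=\kappa/\eta$. These numbers have polynomial bit length,
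so the configuration and the program \eqref{QP} are constructed in polynomial time. The comparison in
the proof of Theorem~\ref{main} decides whether $\alpha(G)=N$, and Theorem~\ref{pcp}(i) applies. For
the last assertion, take $\iota=1$, $\varepsilon=1/2$ and $\tau(n)=2^{n^b+1}$.
\end{proof}

\section{Lower Bounds for Minimax Problems}

The minimax problems with polyhedral constraints studied in \cite[Section~5]{ms} have the form
\eqref{P}, so Theorem~\ref{upper} and Corollary~\ref{alg} apply to them. We show that the factors
cannot be improved even without constraints. Consider the problem
\begin{equation}\label{mm}
\text{minimize }\ \max\{\varphi_1(x,w),\dots,\varphi_l(x,w)\}-\la v,x\ra .
\end{equation}
Here $\varphi_0=0$, $\Phi=(\varphi_1,\dots,\varphi_l)$ and $\theta(z)=\max_iz_i$. Condition ND means
that the $x$-gradients of the active functions are affinely independent. The matrix $X_-$ is obtained
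by keeping all the active functions equal. The matrix $X_+$ is obtained by keeping equal only those
with positive multipliers.

\begin{theorem}[\bf exact thresholds for minimax problems]\label{minimax}
Let $\kappa_0\ge1$. Consider the problems \eqref{mm} that satisfy ND and $\kappa\le\kappa_0$, and whose
functions $\varphi_i$ are quadratic with a common positive definite Hessian in $x$. Approximating the
modulus within $\varrho\ge1$ is NP-hard in each of the following cases.

{\bf(i)} The parameter $w$ is scalar, and $\varrho<\varrho_1(\kappa_0)$.

{\bf(ii)} The parameter $w$ is scalar, $B=0$, and $\varrho<\varrho_0(\kappa_0)$.

{\bf(iii)} The perturbations are canonical, $\varphi_i(x,w)=\varphi_i(x,0)+w_i$, and
$\varrho<\varrho_1(\kappa_0)$.
\end{theorem}

\begin{proof}
For (i) and (ii), use the data of the proof of Theorem~\ref{main} with $\iota=1$ and $\iota=0$,
respectively. Take the $m+1$ functions
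\[
\varphi_*:=\tfrac12\|Tx-\Lambda wy_0\|^2,\qquad
\varphi_a:=\varphi_*+\la a,Tx-\Lambda wy_1\ra\quad(a\in\cN).
\]
All of them are active at the origin, and their $x$-gradients $0$ and $Ta$ are affinely independent.
The multiplier is concentrated on $\varphi_*$, so $K=\{z:\ z_a\le z_*\text{ for all }a\}$ and
$\cS=\R^n$. Moreover, $H=T^2$, and $B=0$ if $\iota=0$. The faces of $K$ are given by the equations
$z_a=z_*$, $a\in J$, and \eqref{lin} yields the matrices \eqref{XJ} again. By Lemma~\ref{faces}, the
modulus equals that of \eqref{QP}, which proves (i) and (ii).

For (iii), keep $\tau,\varepsilon,\eta$ and the configuration of case (i), and put
$\Lambda:=2(1+\kappa+\tau(1+m)/\sigma)/\eta$. With $\psi$ from \eqref{psi}, take the $m+2$ functions of
$(x,x_0)$
\[
\psi+x_0+w_+,\qquad\psi-x_0+w_-,\qquad\psi+\la a,Tx-\Lambda x_0y_1\ra+w_a\quad(a\in\cN).
\]
Their gradients at the origin are affinely independent, and the multiplier gives weight $1/2$ to each
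of the first two. Hence $K=\{z:\ z_a\le z_+=z_-\text{ for all }a\}$, $\cS=\R^n\times\{0\}$ and
$\kappa=\tau^2$. For the face given by $J$, the primal solution of \eqref{lin} is \eqref{Xcan}, with
$w_0:=(w_+-w_-)/2$ and with each $w_a$ replaced by $w_a-(w_++w_-)/2$. Its leading term is now an
operator of norm $\Lambda\|u_J\|/\sqrt2$. The other terms have total norm at most
$1+\kappa+\tau(1+m)/\sigma=\Lambda\eta/2$. So the modulus satisfies \eqref{sand2} with
$\Lambda'=\Lambda/\sqrt2$. The number $M_1^2$ is still rational, and we conclude as in
Theorem~\ref{main}.
\end{proof}

\section{Conclusions}

Under nondegeneracy, the two subspaces by which Mordukhovich and Sarabi decide full stability also
determine its modulus within $\sqrt{1+\kappa}$, and within $(1+\kappa)/(2\sqrt\kappa)$ when $B=0$.
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method has a better worst-case factor under a fixed
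bound on $\kappa$, already for uniformly well-conditioned quadratic programs and for unconstrained
minimax problems. In our construction, the constant $R$ of Theorem~\ref{main} grows as the factor
approaches the threshold. We do not know the exact threshold when $\kappa$ and the condition number of
the constraint matrix are both prescribed.

\end{document}
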